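# HOW MANY POSITIVE POLYNOMIALS DOES A CONVEX PROBLEM NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard form of Genin, Hachez, Nesterov and Van Dooren involves one positive polynomial, whereas their filter design problem involves four. We determine how far the number of polynomials can be reduced by exact reformulation. Any $r$ polynomials of degree $2n$, positive on an interval, whose integrals have bounded ratios can be represented by a single positive polynomial of degree less than $64r^2(n+1)$. This degree does not depend on the bound on the ratios. If the integrals are instead required to lie in a polyhedral cone generated by the columns of a nonnegative matrix, the least number of polynomials, of any degrees, is the rectangle covering number of that matrix. A compact set defined by finitely many positivity constraints, without auxiliary variables, can be represented by one polynomial if and only if its normal cones are polyhedral. We also show that one polynomial of degree $\mathcal O(n)$ suffices for the recursive lowpass design problem of order $n$. The reformulations are exact, but no numerical advantage is claimed for them.

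**Keywords:** convex optimization, positive polynomials, lifts of convex sets, lower bounds, filter design.

## 1 OPTIMIZATION PROBLEMS OVER ONE POSITIVE POLYNOMIAL

Let $\mathcal K_N$ be the cone of real polynomials of degree at most $2N$ that are positive on the real line. As in [6], "positive" means "nonnegative". Building on [10], Genin, Hachez, Nesterov and Van Dooren [6] study the standard form

$$\min_P\{\langle \mathbf c,P\rangle:\ \mathbf AP=\mathbf b,\ P\in\mathcal K_N\}.\tag{1}$$

Its dual is one Hankel matrix inequality, and their complexity estimate rests on this structure. Their filter design problem, like the mask formulations of [3], uses a separate cone for each constraint. Several matrix inequalities can be stacked along a diagonal, but the result is no longer a Hankel matrix. We ask when such a problem can nevertheless be written exactly in the form (1).

**Definition 1.** A convex set $C$ has a *lift with $s$ polynomials* if there are an integer $N$ and an affine subspace $\mathcal L$ such that

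$$C=\{c:\ (c,P_1,\dots,P_s)\in\mathcal L\ \text{ for some }P_1,\dots,P_s\in\mathcal K_N\}.$$

Free auxiliary variables may be used to describe $\mathcal L$. If $s=1$ and $C$ is nonempty and contains no line, then $c$ is an affine function of $P_1$ on $\mathcal L$. Minimizing a linear function over $C$ is then an instance of (1).

We write the given constraints in terms of the cone $\mathcal I_n$ of polynomials of degree at most $2n$ that are positive on $[-1,1]$. The *mass* of $q\in\mathcal I_n$ is $m(q)=\int_{-1}^1q(t)\,dt$. This format covers trigonometric polynomials. Indeed, such a polynomial $p$ of degree $n$ is positive on an arc with midpoint $\omega_0$ and length $2\varphi\in(0,2\pi]$ if and only if

$$(1+a^2t^2)^{2n}\,p(\omega_0+4\arctan at)\in\mathcal I_{2n},\qquad a=\tan(\varphi/4).\tag{2}$$

It also covers linear inequalities:

$$\ell\ge0\iff \ell+t^2\in\mathcal I_1.\tag{3}$$

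Finally, $q\in\mathcal I_n$ if and only if $(1+x^2)^{2n}q(2x/(1+x^2))\in\mathcal K_{2n}$. Thus $r$ constraints always have a lift with $r$ polynomials, and allowing intervals or arcs in Definition 1 would not change any count.

Section 2 shows that one polynomial, with $N<32r^2(n+1)$, is enough whenever the masses have bounded ratios (Theorem 4). Section 3 gives lower bounds that hold for all degrees and that this construction attains (Theorems 7 and 8). Section 4 treats filter design.

The general theory of lifts is due to Yannakakis [14] and to Gouveia, Parrilo and Thomas [7]. Fawzi [4], Averkov [1] and Saunderson [12] obtained obstructions when the factors of a product of cones are small and their number is unrestricted. We consider the opposite regime, with unrestricted degrees and few factors. We know of no earlier result that merges positivity constraints exactly into one polynomial. The closest constructions are those of Helton and Nie [8] and Scheiderer [13], who represent smooth, positively curved semialgebraic convex bodies by semidefinite and second-order cone constraints, respectively. For such bodies with a nonsingular polynomial boundary equation, Theorem 5 shows that one polynomial suffices.

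## 2 MERGING CONES OF POSITIVE POLYNOMIALS

**Definition 2.** A family of nonnegative numbers is *$\kappa$-comparable* if each member is at most $\kappa$ times every other member. A family of polynomials positive on $\mathbb R$ is $\kappa$-comparable if this holds for its values at every real point.

Comparable polynomials have the same real zeros, whereas the zeros of the given polynomials move independently. The construction removes this difference in three steps. It first confines the zeros, then encodes the constraints by a comparable family, and finally packs that family into one polynomial.

Let $\mathcal M_\nu$ be the convex hull of the squares of the monic polynomials of degree $\nu$ with all roots in $[-1,1]$. Its elements are monic and positive on $\mathbb R$, and the absolute values of their coefficients sum to at most $4^\nu$.

**Lemma 1.** *For every $q\in\mathcal I_n$, $n\geq1$, there are $f,\tilde f\in\mathcal M_{n+1}$ and $\lambda\ge0$ such that*

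$$t^2q=\lambda\big(t^2f+(1-t^2)\tilde f\big),\qquad 2\cdot4^{-n}\lambda\le m(q)\le2\cdot4^n\lambda.$$

*Proof.* A polynomial spanning an extreme ray of $\mathcal I_n$ has $2n$ zeros in $[-1,1]$, counted with multiplicity [9]. Hence $q$ is $\lambda$ times a convex combination of polynomials of the forms $\pi^2$ and $(1-t^2)\pi^2$. Here $\pi$ is monic of degree $n$ or $n-1$, respectively, with all roots in $[-1,1]$.

For the first form take $f=\tilde f=t^2\pi^2$. For the second take $f=(1-t^2)^2\pi^2$ and $\tilde f=t^4\pi^2$. The identity holds in both cases and is preserved by convex combinations.

Each of these generators is at most $4^n$ on $[-1,1]$. Its mass is at least $2\cdot4^{-n}$ by the Korkine–Zolotarev inequality, which says that $\int_{-1}^1|p|\ge2^{1-k}$ for monic $p$ of degree $k$. ∎

For the second step we multiply two translates of every polynomial together. Each original polynomial is then recovered from this common product by a Bézout identity with positive multipliers.

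**Lemma 2.** *Let $h,\nu\ge1$ and $d=(4h-1)\nu$. Put $\alpha_i=2^{2i-1}$ and $\beta_i=2^{2i}$ for $i=1,\dots,h$. There are $\delta\in(0,1]$, $\Lambda\ge1$ and polynomials $W_1,\dots,W_h$, strictly positive on $\mathbb R$, with the following property. For all $f_1,\dots,f_h\in\mathcal M_\nu$ there is a $\Lambda$-comparable family of $2h$ polynomials $A_i,\tilde A_i\in\mathcal K_d$ such that*

$$W_i(t)f_i(t)=A_i(\alpha_i+\delta t)+\tilde A_i(\beta_i+\delta t),\qquad i=1,\dots,h.\tag{4}$$

*The data $\delta,\Lambda,W_i$ are rational and can be computed in time polynomial in $h$ and $\nu$.*

*Proof.* Let $f_i^\delta(y)=\delta^{2\nu}f_i(y/\delta)$. The absolute values of the coefficients of $f_i^\delta-y^{2\nu}$ sum to at most $4^\nu\delta$. Define

$$Q(x)=\prod_{j=1}^hf_j^\delta(x-\alpha_j)\,f_j^\delta(x-\beta_j).$$

Then $Q$ is positive on $\mathbb R$, and

$$Q(\alpha_i+y)=f_i^\delta(y)G_i(y),\qquad Q(\beta_i+y)=f_i^\delta(y)\tilde G_i(y),$$

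where $G_i$ and $\tilde G_i$ are monic of degree $2e$, with $e=(2h-1)\nu$. As $\delta\to0$ they converge, uniformly in $f_1,\dots,f_h$, to

$$G_i^0(y)=\prod_{\gamma\ne\alpha_i}(y+\alpha_i-\gamma)^{2\nu},\qquad \tilde G_i^0(y)=\prod_{\gamma\ne\beta_i}(y+\beta_i-\gamma)^{2\nu}.$$

Here $\gamma$ runs over $2,4,\dots,2^{2h}$.

These two limits are coprime. A common root would give $\gamma+\beta_i=\gamma'+\alpha_i$ with $\gamma\ne\alpha_i$. This is impossible, because $\alpha_i\neq\beta_i$ and a sum of two powers of two determines its summands. Consequently, with $E(y)=(1+y^2)^e$, the polynomial

$$W_i^0=(G_i^0+\tilde G_i^0)E$$

is strictly positive on $\mathbb R$.

Now consider the equation

$$G_iU+\tilde G_i\tilde U=(G_i^0-G_i+\tilde G_i^0-\tilde G_i)E\tag{5}$$

for polynomials $U,\tilde U$ of degree less than $2e$. Its right side has degree less than $4e$. Thus (5) is a square linear system, whose matrix is the Sylvester matrix of $G_i$ and $\tilde G_i$. As $\delta\to0$, this matrix tends to a nonsingular matrix and the right side tends to zero, both uniformly.

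We can therefore fix $\delta$ so that (5) always has a solution in which the absolute values of the coefficients of $U$, and of $\tilde U$, sum to at most $1/2$. Since $|y|^k\le E(y)$ for $k\le2e$, the polynomials $R_i=E+U$ and $\tilde R_i=E+\tilde U$ satisfy

$$G_iR_i+\tilde G_i\tilde R_i=W_i^0,\qquad \tfrac12E\le R_i,\tilde R_i\le\tfrac32E\quad\text{on }\mathbb R.$$

Set

$$A_i(x)=Q(x)R_i(x-\alpha_i),\qquad \tilde A_i(x)=Q(x)\tilde R_i(x-\beta_i).$$

These polynomials are positive, of degree $4h\nu+2e=2d$. They satisfy (4) with $W_i(t)=\delta^{2\nu}W_i^0(\delta t)$. The inequality

$$1+(x-\gamma)^2\le2\big(1+(\gamma-\gamma')^2\big)\big(1+(x-\gamma')^2\big)$$

shows that they are $\Lambda$-comparable for $\Lambda=3(4\cdot16^h)^e$.

It remains to bound the size of $\delta$. Write $L$ for a quantity bounded by a fixed polynomial in $h$ and $\nu$. The limiting Sylvester matrix is a nonsingular integer matrix of order $4e$ with entries at most $2^L$ in absolute value. By Cramer's rule its inverse also has norm at most $2^L$. The perturbation of the matrix and the right side of (5) have norm at most $2^L\delta$. Hence $\delta$ can be taken to be a power of $1/2$ with a fixed polynomial exponent. ∎

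The third step uses a change of variable that runs through a long interval once near each of the points $1,\dots,k$.

**Lemma 3.** *Let $k\ge2$, $d\geq1$ and $\Lambda,T\ge1$. Put $\varepsilon=1/(4k\Lambda)$ and*

$$\rho(x)=\frac{4T}{\varepsilon}\prod_{j=1}^k(x-j),\qquad \theta_i(x)=\prod_{j\ne i}(x-j)^2.$$

*For polynomials $A_1,\dots,A_k$ of degree at most $2d$, define*

$$B_i=A_i-\varepsilon\sum_{j=1}^kA_j,\qquad \Phi(A)(x)=\sum_{i=1}^k\theta_i(x)\,B_i(\rho(x)).$$

*The map $\Phi$ is linear, and $\deg\Phi(A)\le2(kd+k-1)$. Moreover:*

*(a) If the $A_i$ are positive on $\mathbb R$ and $\Lambda$-comparable, then $\Phi(A)$ is positive on $\mathbb R$.*

*(b) If $\Phi(A)$ is positive on $\mathbb R$, then every $A_i$ is positive on $[-T,T]$.*

*Proof.* Linearity and the degree bound are clear. Under the hypothesis of (a), we have $B_i\ge(1-\varepsilon k\Lambda)A_i\ge0$, which proves (a).

For (b), fix $y\in[-T,T]$ and note that $\varepsilon\le1/8$. The values $\rho(i\pm\varepsilon)$ have opposite signs and modulus at least $4T(1-\varepsilon)^2\ge T$. So there is $x_i\in[i-\varepsilon,i+\varepsilon]$ with $\rho(x_i)=y$. We have $\theta_i(x_i)>0$ and, for $j\ne i$,

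$$\frac{\theta_j(x_i)}{\theta_i(x_i)}=\frac{(x_i-i)^2}{(x_i-j)^2}\le4\varepsilon^2\le\frac\varepsilon2.$$

Let $b=\sum_j\max\{B_j(y),0\}$. The inequality $\Phi(A)(x_i)\ge0$ gives $B_i(y)\ge-\varepsilon b/2$ for every $i$. Therefore

$$(1-k\varepsilon)\sum_jA_j(y)=\sum_jB_j(y)\ge b-\frac{k\varepsilon b}2\ge\frac b2.$$

It follows that $\sum_jA_j(y)\ge b/2$. Hence $A_i(y)=B_i(y)+\varepsilon\sum_jA_j(y)\ge0$. ∎

The three steps combine into the main construction.

**Theorem 4.** *For all integers $r,n,\kappa\ge1$ there is a convex cone $\mathcal C$ such that*

$$\{(q_1,\dots,q_r)\in\mathcal I_n^r:\ m(q_1),\dots,m(q_r)\text{ are }\kappa\text{-comparable}\}\ \subseteq\ \mathcal C\ \subseteq\ \mathcal I_n^r,\tag{6}$$

*and $\mathcal C$ has a lift with one polynomial $P\in\mathcal K_N$, where*

$$N<32r^2(n+1).$$

*The equations of the lift are rational and can be computed in time polynomial in $r$, $n$ and $\log\kappa$.*

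*Proof.* Apply Lemma 2 with $h=2r$ and $\nu=n+1$, so that $d=(8r-1)(n+1)$. Apply Lemma 3 with $k=4r$, $T=4^h+1$, and $16^n\kappa\Lambda$ in place of $\Lambda$. Put $N=kd+k-1=32r^2(n+1)-4rn-1$.

Introduce free polynomials $f_j$ of degree at most $2\nu$ and $A_j,\tilde A_j$ of degree at most $2d$. Let $\mathcal C$ be the set of tuples $q$ for which the linear equations

$$\begin{aligned}
t^2q_i(t)&=t^2f_{2i-1}(t)+(1-t^2)f_{2i}(t), && i=1,\dots,r,\\
W_j(t)f_j(t)&=A_j(\alpha_j+\delta t)+\tilde A_j(\beta_j+\delta t), && j=1,\dots,2r,\\
P&=\Phi(A,\tilde A)
\end{aligned}\tag{7}$$

have a solution with $P\in\mathcal K_N$.

Suppose that $q\in\mathcal C$. By Lemma 3(b), all $A_j$ and $\tilde A_j$ are positive on $[-T,T]$. The second line of (7) makes each $f_j$ positive on $[-1,1]$. The first line then does the same for each $q_i$.

Conversely, let $q\in\mathcal I_n^r$ have $\kappa$-comparable masses. Lemma 1 gives $16^n\kappa$-comparable numbers $\lambda_1,\dots,\lambda_r$ and $2r$ elements of $\mathcal M_\nu$. Apply Lemma 2 to these elements, and multiply all polynomials associated with $q_i$ by $\lambda_i$. The first two lines of (7) now hold, and the family $A_j,\tilde A_j$ is $16^n\kappa\Lambda$-comparable. Lemma 3(a) gives $P\in\mathcal K_N$.

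All coefficients in (7) have polynomial bit length and are given by explicit formulas. ∎

Thus, in any system, the constraints $q_i\in\mathcal I_n$ may be replaced by $q\in\mathcal C$. This creates no new solution and loses no solution with $\kappa$-comparable masses. The value of $\kappa$ affects the coefficients of the lift, but not its degree.

For $\kappa>1$, a cone satisfying (6) has dimension $r(2n+1)$ and contains no line. Any lift of it with one polynomial therefore has $2N+1\ge r(2n+1)$. So the linear growth in $n$ is optimal for fixed $r$.

**Corollary.** *A system of rational convex quadratic inequalities $\|F_ic\|^2\le\ell_i(c)$, with $\ell_i$ affine and $c\in[-1,1]^d$, has a lift with one polynomial. The lift can be computed in polynomial time.*

*Proof.* Rescale each inequality so that $|a^Tc|\le1$ on the box for every row $a^T$ of $F_i$. Introduce one variable $y_a$ for each row, and impose $t^2-2(a^Tc)t+y_a\in\mathcal I_1$. On the box this is equivalent to $y_a\ge(a^Tc)^2$.

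Write the inequalities $\sum_ay_a\le\ell_i(c)$ and the box constraints in the form (3). For feasible $c$ and $y_a=(a^Tc)^2$, all masses lie between $2/3$ and a computable bound of polynomial bit length. Theorem 4 applies. ∎

In particular, exact feasibility testing for (1) is at least as hard as deciding whether $\sum_i\sqrt{a_i}\ge b$ for given positive integers.

The next application concerns sets that are not described by univariate polynomials at all. Identity (8) below is a global version of a local identity of Scheiderer [13, Lemma 3.12]. We prove it because a uniform lower bound on its coefficients is needed.

**Theorem 5.** *Let $C\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $g$ be a polynomial vanishing on $\partial C$. Suppose that, at every $v\in\partial C$, the gradient $\nabla g(v)$ is a nonzero outer normal and $\nabla^2g(v)$ is positive definite on $\nabla g(v)^\perp$. Then $C$ has a lift with one polynomial, of some finite degree.*

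*Proof.* Put $\sigma(c,v)=\nabla g(v)^T(v-c)$. The inequalities $\sigma(c,v)\ge0$, $v\in\partial C$, define $C$. The curvature hypothesis excludes segments in $\partial C$, so $\sigma(c,v)>0$ for distinct boundary points.

Taylor's formula gives a vector $\gamma(c,v)$ and a symmetric matrix $H(c,v)$, both polynomial, such that

$$g(c)-g(v)=\gamma^T(c-v)=-\sigma(c,v)+(c-v)^TH(c-v).$$

They satisfy $\gamma(v,v)=\nabla g(v)$ and $H(v,v)=\frac12\nabla^2g(v)$. For $c,v\in\partial C$ consider

$$R=\gamma\gamma^T+\|c-v\|^2I-(c-v)(c-v)^T\succeq0.$$

Its kernel is spanned by $c-v$ if $c\ne v$, and equals $\nabla g(v)^\perp$ if $c=v$. In both cases $H$ is positive definite on this kernel. By compactness (Finsler's argument), $H_1=H+\lambda R$ is positive definite on $\partial C\times\partial C$ for large $\lambda$. On this set we still have $\sigma=(c-v)^TH_1(c-v)$.

Expand $H_1(c,v)=\sum_kz_k(c)H^{(k)}(v)$ in monomials $z_k(c)$. The compact set $z(\partial C)$ lies in the open convex set

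$$O=\Big\{z:\ \sum_kz_kH^{(k)}(v)\succ0\ \text{ for all }v\in\partial C\Big\}.$$

It therefore lies in the interior of a polytope with vertices in $O$. Every $z(c)$ is then a convex combination of these vertices with all coefficients at least some fixed $\eta>0$.

As $z$ ranges over the vertices and $v$ over $\partial C$, the matrices $\sum_kz_kH^{(k)}(v)$ form a compact set of positive definite matrices. Such a set lies in a cone generated by finitely many matrices $\xi\xi^T$. We obtain a finite sum

$$\sigma(c,v)=\sum_ja_j(c)\,b_j(v)\,(\xi_j^Tv-\xi_j^Tc)^2,\qquad \eta\le a_j(c)\le1,\quad b_j(v)\ge0,\tag{8}$$

valid on $\partial C\times\partial C$. After rescaling, we may assume that $|\xi_j^Tv|\le1$ on $C$.

Now impose on $c$ and on $q_j\in\mathcal I_1$ the linear equations

$$\sum_jb_j(v)\,q_j(\xi_j^Tv)=\sigma(c,v)\qquad\text{for all }v\in\partial C.$$

Every solution has $c\in C$. For $c\in\partial C$, one solution is $q_j=a_j(c)(t-\xi_j^Tc)^2$, and its masses lie in $[2\eta/3,8/3]$. Apply Theorem 4 with $\kappa\ge4/\eta$. The resulting convex set contains $\partial C$ and is contained in $C$, so it equals $C$. ∎

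## 3 LOWER BOUNDS ON THE NUMBER OF POLYNOMIALS

In this section we regard elements of $\mathcal K_N$ as binary forms of degree $2N$. They can then be evaluated at $\infty$ as well, and a nonzero element still has finitely many zeros. By a *measure* we mean a finite nonnegative combination of evaluations on $\mathbb R\cup\{\infty\}$. The measures form the dual cone of $\mathcal K_N$.

The following lemma is the factorization argument of [7], preceded by facial reduction.

**Lemma 6.** *Suppose that a nonempty set $C$ has a lift with $s$ polynomials. Then it has a lift with at most $s$ polynomials, possibly of different degrees, with the following property. For every affine function $\ell$ that is nonnegative on $C$ and vanishes somewhere on $C$, there are measures $\mu_b$ such that*

$$\ell(c)=\sum_b\mu_b(P_b)\quad\text{for all feasible }(c,P).$$

*Proof.* Take $(c^0,P^0)$ in the relative interior of the lifted feasible set. For every feasible $(c,P)$ there is $\varepsilon>0$ with $0\le\varepsilon P_b\le P_b^0$ for all $b$.

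If $P_b^0=0$, delete the variable $P_b$. Otherwise, let $Z_b$ be the square factor of $P_b^0$ that collects its zeros on $\mathbb R\cup\{\infty\}$. Every feasible $P_b$ is divisible by $Z_b$, and we use $P_b/Z_b$ as the new variable.

The new lift is strictly feasible. Conic duality, applied to the problem of minimizing $\ell$, whose value is zero, gives the measures. ∎

We can now find the exact count for every polyhedral restriction on the masses. For a nonnegative $r\times e$ matrix $S$, define

$$C_S=\big\{(q_1,\dots,q_r)\in\mathcal I_n^r:\ (m(q_1),\dots,m(q_r))^T\in S\,\mathbb R_+^e\big\}.$$

**Definition 3.** A *rectangle* of $S$ is an index set $I\times J$ on which all entries of $S$ are strictly positive. The *rectangle covering number* $\operatorname{rc}(S)$ is the least number of rectangles covering all strictly positive entries.

For linear programming lifts, this number gives only a lower bound [5, 14]. Here it is the exact answer.

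**Theorem 7.** *Let $n\ge1$ and let $S\ne0$ be nonnegative. The least number of polynomials in a lift of $C_S$ is $\operatorname{rc}(S)$. It is attained with $N<32(r+e)^2(n+1)$.*

*Proof.* We may delete zero columns. We may also delete zero rows, which only impose $q_i=0$.

*Upper bound.* Let $I_b\times J_b$, $b=1,\dots,s$, be a covering by rectangles. Introduce $\lambda\in\mathbb R^e$ and polynomials $q_{ib}$ for $i\in I_b$, and write $M_b=\sum_{j\in J_b}\lambda_j$. Impose the equations

$$(m(q_i))_i=S\lambda,\qquad q_i=\sum_{b:\,i\in I_b}q_{ib},$$

and, for each $b$, the group of constraints

$$q_{ib}\in\mathcal I_n\quad(i\in I_b),\qquad \lambda_j+M_bt^2\in\mathcal I_n\quad(j\in J_b).\tag{9}$$

Every column belongs to some $J_b$. Evaluation at $t=0$ thus gives $\lambda\ge0$, so every solution has $q\in C_S$.

Conversely, take $q\in C_S$ with mass vector $S\lambda$, $\lambda\ge0$. Put $\Sigma_i=\sum_{b:\,i\in I_b}M_b$. The coefficient of $\lambda_j$ in $\Sigma_i$ is zero if $S_{ij}=0$, and lies between $1$ and $s$ otherwise. Hence

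$$(S_{\min}/s)\,\Sigma_i\le m(q_i)\le S_{\max}\,\Sigma_i,$$

where $S_{\min}$ and $S_{\max}$ are the smallest and largest nonzero entries of $S$.

Choose $q_{ib}=(M_b/\Sigma_i)q_i$, with $q_{ib}=0$ if $\Sigma_i=0$. Every mass in the group (9) then lies between two fixed positive multiples of $M_b$. Theorem 4 replaces each group by one polynomial.

*Lower bound.* Take a lift with $s$ polynomials as in Lemma 6. For each $i$ and each $t\in[-1,1]$, fix measures such that

$$q_i(t)=\sum_b\mu_b^{i,t}(P_b).\tag{10}$$

Let $X_{ib}$ be the union over $t$ of the supports of $\mu_b^{i,t}$. Let $F_j$ be the set of feasible pairs $(q,P)$ for which the mass vector of $q$ is the $j$-th column of $S$. Define

$$I_b=\{i:\ X_{ib}\text{ is infinite}\},\qquad J_b=\{j:\ P_b\ne0\text{ for some }(q,P)\in F_j\}.$$

We first check that $I_b\times J_b$ is a rectangle. If $S_{ij}=0$, then $q_i=0$ on $F_j$. By (10), $P_b$ vanishes on $X_{ib}$ for every $(q,P)\in F_j$. If $i\in I_b$, this forces $P_b=0$, so $j\notin J_b$.

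Suppose now that an entry $S_{ij}>0$ is not covered by these rectangles. For each $b$, either $X_{ib}$ is finite or $P_b=0$ throughout $F_j$. On $F_j$, identity (10) therefore takes the form

$$q_i(t)=\sum_{(b,x)\in Y}w_{b,x}(t)\,P_b(x),\qquad w_{b,x}(t)\ge0,$$

with one finite set $Y$. The zero set of $q_i$ in $[-1,1]$ is determined by which of the numbers $P_b(x)$, $(b,x)\in Y$, vanish. So only finitely many zero sets occur on $F_j$.

However, for every $\tau\in[-1,1]$, some element of $F_j$ has $q_i$ equal to a strictly positive multiple of $(t-\tau)^2$. This is a contradiction. The rectangles therefore cover $S$, and $s\ge\operatorname{rc}(S)$. ∎

If $S$ is the identity matrix, then $C_S=\mathcal I_n^r$ needs $r$ polynomials. Thus the restriction on the masses in Theorem 4 cannot be dropped, however large the degree.

Intermediate counts also occur. If $r\geq2$ and $S$ has zeros on the diagonal and ones elsewhere, the restriction reads $(r-1)m(q_i)\le\sum_jm(q_j)$ for all $i$. By [2], the count is then the least $s$ with $\binom{s}{\lfloor s/2\rfloor}\ge r$, which is asymptotic to $\log_2r$. In general, computing the count is NP-hard, since this is true of $\operatorname{rc}(S)$ [11].

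For compact sets defined directly by positivity constraints, the possibility of using one polynomial has a geometric description.

**Theorem 8.** *Let $C=\{c\in\mathbb R^d:\ q_i(c)\in\mathcal I_n,\ i=1,\dots,r\}$ be nonempty and compact, where $n\geq1$ and the maps $q_i$ are affine. Then $C$ has a lift with one polynomial if and only if all its normal cones are polyhedral. If no $q_i(c)$ with $c\in C$ is the zero polynomial, such a lift exists with $N<32r^2(n+1)$.*

*Proof.* If no $q_i(c)$ is zero, the masses are continuous and strictly positive on the compact set $C$. Theorem 4 gives the last assertion.

Assume that all normal cones are polyhedral, and suppose that $q_i(c_0)=0$ for some $c_0\in C$. All inequalities $q_i(c)(t)\ge0$, $t\in[-1,1]$, are tight at $c_0$. They therefore follow from the finitely many valid inequalities that generate the normal cone at $c_0$. Replace the $i$-th constraint by these inequalities, written in the form (3). This leaves $C$ unchanged. After doing so for every such $i$, we are in the previous case.

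Conversely, suppose that $C$ has a lift with one polynomial, chosen as in Lemma 6. We may assume that $C$ is not a point, so the polynomial has not been deleted. Take a feasible pair $(c_0,P_0)$. If $P_0=0$, the lifted feasible set is a cone with apex $(c_0,0)$, which contradicts the compactness of $C$. So $P_0$ has a finite zero set $Z$.

By Lemma 6, an affine function $\ell$ is nonnegative on $C$ and zero at $c_0$ exactly when there is a measure $\mu$ supported on $Z$ with $\ell(c)=\mu(P)$ for all feasible $(c,P)$. These pairs $(\ell,\mu)$ form a polyhedral cone. The normal cone at $c_0$ is a linear image of it. ∎

## 4 FILTER DESIGN

### Description

In the recursive lowpass problem of [6], the squared magnitude of the frequency response is a ratio $p_1/p_2$ of trigonometric polynomials of degree $n\geq1$. The design constraints are

$$\begin{aligned}
q_1&=p_1\ge0, && |\omega|\le\pi,\\
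q_2&=p_1-l_1^2p_2\ge0, && |\omega|\le\omega_a,\\
q_3&=u_1^2p_2-p_1\ge0, && |\omega|\le\omega_b,\\
q_4&=u_2^2p_2-p_1\ge0, && \omega_b\le|\omega|\le\pi,
\end{aligned}\tag{11}$$

where $0<\omega_a<\omega_b<\pi$ and $0<u_2<l_1<u_1$.

We also consider piecewise constant masks on one trigonometric polynomial $p$ of degree $n\ge1$, as they occur in FIR design [3]:

$$L_b\le p(\omega)\le U_b,\qquad\omega\in\Omega_b,\quad b=1,\dots,B.\tag{12}$$

The $\Omega_b$ are closed arcs of positive length, which may overlap. Put $L=\max_bL_b$ and $U=\min_bU_b$. A specification with both a passband and a stopband has $L>U$.

### Formulation

**Theorem 9.**

*(a) The cone of solutions $(p_1,p_2)$ of (11) has a lift with one polynomial, with $N<512(2n+1)$.*

*(b) If $L>U$, the solution set of (12) has a lift with one polynomial, with $N<128B^2(2n+1)$.*

*(c) If $L<U$, the least number of polynomials in a lift of that set is two, for any number of bands.*

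*Proof.* Convert all constraints by (2). The conversion is linear and injective.

(a) We show that a solution with some $q_i\equiv0$ is the zero solution. If $q_1\equiv0$, then $q_2,q_3\ge0$ force $p_2=0$ on the passband, and hence $p_2\equiv0$.

If another $q_i$ vanishes identically, then $p_1=\tau p_2$ with $\tau\in\{l_1^2,u_1^2,u_2^2\}$. In particular $p_2\ge0$ everywhere. If $\tau\ge l_1^2$, then $q_4\ge0$ forces $p_2=0$ on the stopband. If $\tau=u_2^2$, then $q_2\ge0$ forces $p_2=0$ on the passband. In each case $p_1\equiv p_2\equiv0$.

All four masses are therefore strictly positive on the compact set of solutions of norm one. By homogeneity, they are $\kappa$-comparable on the whole cone for some $\kappa$. Apply Theorem 4 with $r=4$.

(b) The solution set is compact, and we may assume that it is nonempty. A constraint can vanish identically only if $p$ is constant, and no constant is feasible. Apply Theorem 8 with $r=2B$.

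(c) Near the constant $p\equiv L$, only the lower bounds with $L_b=L$ matter. The normal cone at this point is generated, up to sign, by the evaluations on the corresponding arcs. The evaluation at $\omega_0$ spans a ray exposed by $1-\cos(\omega-\omega_0)$. This cone is not polyhedral, so Theorem 8 excludes one polynomial.

For the upper bound, fix a norm and put $M_1=\|p-L\|$ and $M_2=\|p-U\|$. On the solution set, each lower bound at level $L$ has mass between fixed positive multiples of $M_1$, by equivalence of norms. The same holds for the upper bounds at level $U$ and $M_2$.

No other constraint vanishes identically on the solution set. Their masses, and also $M_1+M_2$, thus lie between positive constants. Write each of these remaining constraints as $q=q'+q''$ with $q',q''\in\mathcal I_{2n}$. A valid choice is

$$q'=\frac{M_1}{M_1+M_2}\,q,\qquad q''=\frac{M_2}{M_1+M_2}\,q.$$

With this choice the constraints form two groups, whose masses are of order $M_1$ and $M_2$, respectively. Apply Theorem 4 to each group. ∎

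### Algorithm

In cases (a) and (b), a design problem with a linear objective is brought to the standard form as follows.

**Step 0** Choose $\kappa$. For (11), add a normalization such as $m(q_1)=1$.

**Step 1** Convert the band constraints by (2) and form the equations (7).

**Step 2** Eliminate all variables except $P$ and solve the resulting problem (1).

**Step 3** Recover the design variables, which are affine functions of $P$.

For every $\kappa$, a design obtained in this way meets the specification at all frequencies. For every sufficiently large $\kappa$, depending on $n$ and on the specification, no feasible design is lost.

### Discussion

These results concern what the standard form can express. They do not remove the ill-conditioning reported in [6], since the lift uses widely separated scales. Nor do they give a faster method, since the number of equations in (1) need not remain small compared with the degree.

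Two questions are left open. The least possible degree in Theorem 4 lies between the orders $rn$ and $r^2n$, and we have not determined its dependence on $r$. We also do not know whether Theorem 8 extends to every compact set that has a lift with finitely many polynomials. The necessity of polyhedral normal cones holds in that generality, by the same proof.
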